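# Distribution-Free Regression at Every Level of Huber Contamination: The Exact Minimax Constant in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Koehler, Moitra and Yau showed that online linear regression with adversarial covariates tolerates corruption of a random fraction $\eta<0.499$ of the responses, at a clean loss of $O(\sigma^2\eta^2\log(1/\eta))$ per round. *What is the exact loss, and what can be done once most responses are corrupted?*

We answer both questions. For every $\eta<1$, a loss independent of the range of the responses is possible exactly when the learner may predict a list of at least $\lfloor 1/(1-\eta)\rfloor$ values. The optimal loss per round is then that of a one-dimensional location problem. For any fixed $\epsilon>0$, a polynomial-time algorithm comes within $\epsilon$ of it, with an additive term that does not grow with the horizon. The result holds for every convex compact class of noise laws, for kernels, and for fixed designs. For $\eta<1/2$ and Gaussian noise, the optimal loss of a single prediction is the square of Huber's minimax bias.

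## 1 Introduction

### 1.1 Background

In online regression with Huber contamination, an adaptive adversary presents covariates $x_1,\dots,x_T$ from the unit ball. The learner must predict $\theta_t=\langle w^*,x_t\rangle$, where $\|w^*\|\le R$. It then sees a response, which equals $\theta_t+\xi_t$ with probability $1-\eta$ and is otherwise arbitrary. The problem is hardest when $R$ is far larger than the scale $\sigma$ of the noise $\xi_t$.

Chen, Koehler, Moitra and Yau [CKMY21] proved that the loss per round need not depend on $R$. For fixed $\eta<0.499$ and subgaussian noise, their polynomial-time algorithm achieves
$$\sum_{t\le T}(\hat y_t-\theta_t)^2\lesssim \sigma^2\eta^2\log(1/\eta)\,T+\mathrm{poly}(R,\sigma,d,\eta)\cdot o(T).\tag{1}$$
It extends to all $\eta<1/2$ at the cost of a factor $(1-2\eta)^{-2}$. Their lower bound is $\Omega(\sigma^2\eta^2T)$.

This leaves the coefficient of $T$ undetermined, and it says nothing about $\eta\ge1/2$. There a single prediction cannot be accurate, and even a short list of regressors is useless. To see this, let the covariates be basis vectors, let $w^*$ be uniform in $\{\pm R/\sqrt d\}^d$, and let corruptions flip the sign of a noiseless response. At $\eta=1/2$ the data are independent of $w^*$. A list needs $2^{\Omega(d)}$ vectors before one is likely to have three quarters of its signs right.

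In the same example, however, the list of *predictions* $\{\pm R/\sqrt d\}$ is always correct. This suggests the following question.

> *At contamination level $\eta<1$, how many predictions per round are needed for a loss independent of $R$, and what is the least such loss that an efficient learner can guarantee?*

We show that both answers are the same as when $d=1$ and every $x_t$ equals $1$.

### 1.2 Our Results

The learner outputs lists $L_t$ of at most $k$ numbers and incurs
$$\mathrm{Reg}_k(T)=\sum_{t\le T}\mathrm{dist}(\theta_t,L_t)^2 .$$
For $k=1$ this is the clean regret in (1). The noise law belongs to a known convex, weakly compact class $\mathfrak D$, such as a single law or all $\sigma^2$-subgaussian laws.

Write $\theta+\mathcal D$ for the law $\mathcal D$ shifted by $\theta$. Call $\Theta\subset\mathbb R$ **confusable** if there is a measure $P$ of mass at most $1$ such that every $\theta\in\Theta$ has some $\mathcal D\in\mathfrak D$ with $P\ge(1-\eta)(\theta+\mathcal D)$. Define
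$$V_k=\sup_\mu\ \min_{|L|\le k}\ \mathbb E_{\theta\sim\mu}\,\mathrm{dist}(\theta,L)^2,\tag{2}$$
where $\mu$ ranges over distributions with finite, confusable support.

**Online regression at every contamination level.**

**Theorem 1.1** (Main; informal version of Theorem 7.1). *Fix $\mathfrak D$, $\eta<1$, $k\ge\lfloor1/(1-\eta)\rfloor$ and $\epsilon>0$. There are a constant $m$ and a polynomial-time algorithm such that, with probability $1-\delta$,*
$$\mathrm{Reg}_k(T)\le(V_k+\epsilon)\,T+O\!\big(R^2\min\{d^m\log R,\ R^{4m}\}\log(1/\delta)\big).$$
*The algorithm accesses the covariates only through inner products, so $d=\infty$ is allowed.*

**The constant and the list size are optimal.**

**Proposition 1.2** (Informal version of Theorem 8.1). *For large $R$, no algorithm guarantees expected regret below $(V_k-\epsilon)T$. If $k<\lfloor1/(1-\eta)\rfloor$, every algorithm has worst-case expected regret $\Omega(R^2T/k^3)$.*

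For Gaussian noise, Example 4.3 gives
$$V_k\le\sigma^2\,\Phi^{-1}\!\Big(\frac12+\frac{\eta}{2k(1-\eta)}\Big)^2,\qquad\text{with equality for }k=1.$$
For instance, with 90% of the responses corrupted, ten predictions achieve loss $2.71\sigma^2$ per round. The table compares the guarantees.

| | [CKMY21] | This paper |
|---|---|---|
| Contamination level | $\eta<1/2$ | every $\eta<1$ |
| Loss per round, Gaussian noise, $\eta\to0$ | $O(\sigma^2\eta^2\log\frac1\eta)$ | $(\frac\pi2+o(1))\sigma^2\eta^2$ |
| Loss per round, subgaussian noise, $\eta\uparrow\frac12$ | $O(\sigma^2(1-2\eta)^{-2})$ | $O(\sigma^2\log\frac1{1-2\eta})$ |
| Remainder as a function of $T$ | a power of $T$ | bounded, for fixed $\delta$ |

**Offline regression.** In the fixed-design model of [CKMY21], the corrupted responses may depend on all the randomness in the sample. The same constant is attainable.

**Theorem 1.3** (Informal version of Theorem 7.2). *For any $n$ fixed covariates, a polynomial-time algorithm achieves average loss $V_k+\epsilon+\mathrm{poly}(R)\log^2(n/\delta)/n$. For $k=1$ it outputs a regression vector.*

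**Limitations.** The exponent $m$ and the hidden constants depend on $(\mathfrak D,\eta,k,\epsilon)$ and are very large. The improvement therefore concerns long horizons, and the bounds of [CKMY21] remain better at moderate $T$. For Gaussian noise and $k=1$ we get $m=\mathrm{poly}(1/\epsilon)$. For a general class, one parameter comes from a compactness argument and is not explicit.

### 1.3 Roadmap

Section 2 outlines the argument, Section 3 discusses earlier work, and Section 4 fixes the models. Section 5 proves the main technical result, a dichotomy for univariate polynomials. Section 6 builds an online algorithm on it, and Section 7 deduces Theorems 1.1 and 1.3. Section 8 proves the lower bounds.

## 2 Technical Overview

**A polynomial that is large at wrong regressors.** The learner maintains a sum-of-squares polynomial in $w$, stored as a positive definite matrix $A$ on tensors of order at most $m$. Its value at $w^*$ stays bounded. Given $x_t$, the matrix induces a univariate polynomial $K(z)\ge1$ that lower-bounds its value at every $w$ with $\langle w,x_t\rangle=z$. A large $K(z)$ thus marks $z$ as implausible. Subtracting a small multiple of $K$ whenever we predict forces $K(\theta_t)=O(m)$ on average.

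**Predict or cut.** If the plausible values are nearly confusable, the definition of $V_k$ supplies a good random list. Otherwise a hypothesis test distinguishes them despite the contamination, and we use its outcome to update $A$.

The update must be a polynomial, and uniformly approximating the regions of the test would need degree growing with $R$. We instead use *peaks*: polynomials that are concentrated on one region when measured against $\sqrt K$. The resulting update raises $\log\det A$ and has favorable drift at $w^*$, so it occurs only a bounded number of times.

**Peaks of bounded degree.** The difficulty is that $K$ can have structure at many scales between $\sigma$ and $R$. We place a constant number of mutually repelling points, attracted to where $K$ is small. Every pair of them yields a peak. If the points are spread out, we find $k+1$ distant peaks, which can always be tested. If they are clustered, a concavity argument places a narrow peak near every plausible value.

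## 3 Related Work

**Contaminated responses.** The closest work is [CKMY21], whose models we use. It also contains the idea of predicting until a cutting plane is found. Diakonikolas, Park and Tzamos [DPT21] treat the noiseless problem for $\eta<1/2$. For Gaussian covariates, parameter error $O(\sigma\eta)$ is attainable efficiently [DKPP23]. Diakonikolas, Gao, Kane, Pensia and Xie [DGK+26] show that Gaussian covariates permit even smaller error, but give evidence that this is computationally hard. Our lower bound concerns worst-case covariates and does not conflict with their estimator.

The Gaussian value of $\sqrt{V_1}$ is Huber's minimax bias for location [Hub64]. Lower bounds from confusable pairs are classical [Hub64, CGR18]. The version for many points appears in [DGK+26, Lemma 3.3], and our lower bound is that argument.

**Lists.** List-decodable regression outputs a list of vectors and allows corrupted covariates, but needs anti-concentration of the design [KKK19, RY20, BKR+24]. In that problem, statistical query algorithms need an exponent that grows as $\eta\to1$ [DKP+21]. The loss $\mathrm{dist}(\theta,L)$ for lists of predictions has been studied for mixtures of regressions [GMPS22] and in PAC theory [PS24].

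**Techniques.** Log-determinant potentials are standard in online learning over matrices, as in [Chr14]. Our update can be read as a betting strategy in the spirit of defensive forecasting [VTS05]. Tests between convex sets of laws are classically obtained from the minimax theorem; see [GJN15]. Weighted Fekete points and peaking polynomials come from potential theory [ST97], and [GNYZ17] weights Fekete points by a Christoffel function. We prove the properties of these points that we need.

## 4 Preliminaries

### 4.1 Formal Description of Models

The class $\mathfrak D$ is a nonempty, convex, weakly compact set of probability laws on $\mathbb R$. Examples are any single law, the $\sigma^2$-subgaussian laws, and the mean-zero laws with $\Pr(|\xi|>s)\le(\sigma/s)^q$ for all $s>0$, where $q>1$ is fixed.

The learner knows $\mathfrak D,\eta,R,T$ and $\delta$. We assume $\|x_t\|\le1$, $\|w^*\|\le R$, $R\ge2$ and $\delta\le1/e$. A zero covariate can be answered with $\{0\}$ and ignored, so we also assume $x_t\ne0$.

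**Definition 4.1** (Online model). In round $t$:

1. Nature chooses $x_t$ based on the past.
2. The learner outputs $L_t$.
3. An independent coin marks the round as corrupted with probability $\eta$.
4. If the round is corrupted, the learner sees an arbitrary $y_t$. Otherwise it sees $y_t=\theta_t+\xi_t$, where the conditional law of $\xi_t$ given everything so far lies in $\mathfrak D$.

**Definition 4.2** (Offline model). The covariates $x_1,\dots,x_n$ are fixed. The coins and noises are independent, and each noise has its law in $\mathfrak D$. Corrupted responses may depend on all coins and noises. The learner sees the whole sample and outputs $L_1,\dots,L_n$.

The condition $k\ge\lfloor1/(1-\eta)\rfloor$ is equivalent to $(k+1)(1-\eta)>1$, and we assume it until Section 8. Since $\mathfrak D$ is tight, there are $\tau>0$ and $\gamma\in(0,1]$ with
$$(1-\eta)\Pr_{\xi\sim\mathcal D}(|\xi|<\tau)\ge\frac{1+\gamma}{k+1}\qquad\text{for all }\mathcal D\in\mathfrak D.\tag{3}$$

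**Example 4.3** (The size of $V_k$). By (3), a confusable set has no $k+1$ points pairwise at least $2\tau$ apart. A finite one is therefore covered by $k$ intervals of length $2\tau$, so $V_k\le\tau^2$. For subgaussian noise and $0<\eta<1/2$, this gives $V_1\le2\sigma^2\log\frac4{1-2\eta}$.

For Gaussian noise, the least admissible $P$ has density $1-\eta$ times the maximum of the shifted densities. Integrating it shows that a finite set with consecutive gaps $g_i$ is confusable if and only if
$$\sum_i\big(2\Phi(g_i/2\sigma)-1\big)\le\frac\eta{1-\eta}.$$
Put $b_k=\sigma\Phi^{-1}(\frac12+\frac\eta{2k(1-\eta)})$. No $k+1$ points of a confusable set are pairwise more than $2b_k$ apart, so $V_k\le b_k^2$. For $k=1$, the uniform distribution on $\{\pm b_1\}$ attains this value.

### 4.2 Technical Preliminaries

Constants may depend on $\mathfrak D,\eta,k,\epsilon$ and on nothing else. Running times count real arithmetic operations, comparisons, random draws, and extractions of roots of bounded-degree polynomials. In this model, a semialgebraic optimization problem of bounded size and degree takes constant time, by cylindrical decomposition [BPR06].

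**Fact 4.4.** *If a finite family of closed intervals has no $k+1$ pairwise disjoint members, then some $k$ points meet all its members.*

To prove this, repeatedly pick the leftmost right endpoint among the intervals not yet met.

**Fact 4.5.** *Let $Y_t\in[0,B]$ be a finite adapted sequence with conditional means $\bar Y_t$, and let $\epsilon\in(0,1]$. Each of the following holds with probability at least $1-\delta$:*
$$\sum Y_t\le(1+\epsilon)\sum\bar Y_t+\frac B\epsilon\log\frac1\delta,\qquad\quad\sum\bar Y_t\le2\sum Y_t+2B\log\frac1\delta .$$

Both follow from Markov's inequality for exponential supermartingales, using $e^{\epsilon x}\le1+(\epsilon+\epsilon^2)x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

## 5 A Dichotomy via Peak Polynomials

### 5.1 Setup and Main Result

Let $I=[-R,R]$ and $u(z)=(1,z/R,\dots,(z/R)^m)$. We identify a polynomial $q$ of degree at most $m$ with the vector satisfying $q(z)=\langle q,u(z)\rangle$. For a positive definite matrix $S$ indexed by $0,\dots,m$ with $S_{00}=1$, put
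$$K(z)=u(z)^\top S^{-1}u(z)=\max\{q(z)^2:\ q^\top Sq\le1\}.\tag{4}$$
Taking $q=1$ shows that $K\ge1$.

**Definition 5.1** (Cut). Let $G(y)$, $y\in\mathbb R$, be a measurable family of symmetric matrices. Write $\tilde G(y)=S^{1/2}G(y)S^{1/2}$ and $g_y(z)=u(z)^\top G(y)u(z)$. The family is a *cut* with constants $c,C$ if it takes at most $C$ values and the following hold.

- **(C1)** For all $y$, $\|\tilde G(y)\|\le1/2$ and $\log\det(\mathrm{Id}-\tilde G(y))\ge c$.
- **(C2)** For all $y$, $G(y)\succeq-CR^{4m}\,\mathrm{Id}$.
- **(C3)** For all $z\in I$ and $\mathcal D\in\mathfrak D$, $\ (1-\eta)\,\mathbb E_{\xi\sim\mathcal D}\,g_{z+\xi}(z)+\eta\min_yg_y(z)\ge cK(z)$.

Condition (C1) implies $|g_y(z)|\le K(z)/2$.

**Theorem 5.2** (Predict or cut). *For every $\epsilon\in(0,1]$ there are constants $m$, $c\in(0,1]$ and $C\ge1$ with the following property. Given $R\ge2$ and $S$ as above, a deterministic constant-time procedure returns either a cut, or the law of a random list $L\subset I$ of size at most $k$ with*
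$$\mathbb E\,\mathrm{dist}(z,L)^2\le V_k+\epsilon+\frac{\epsilon K(z)}{m+1}\qquad\text{for all }z\in I.\tag{5}$$

The essential point is that $m$ does not depend on $R$.

### 5.2 Tests and Confusable Sets

**Definition 5.3** (Test). An *$h$-test* for sets $U_1,\dots,U_r\subset\mathbb R$ consists of measurable functions $\psi_i\ge0$ with $\sum_i\psi_i\le1$, and numbers $p_i\in[0,1]$ with $\sum_ip_i\ge1+h$, such that
$$(1-\eta)\,\mathbb E_{\xi\sim\mathcal D}\,\psi_i(z+\xi)\ge p_i\qquad\text{for all }z\in U_i,\ \mathcal D\in\mathfrak D.$$

By (3), any $k+1$ sets at mutual distance at least $2\tau$ have a $\gamma$-test, namely $\psi_i(y)=\mathbf 1\{\mathrm{dist}(y,U_i)<\tau\}$. The next lemma handles nearby sets.

**Lemma 5.4.** *Let $\epsilon'>0$. For all sufficiently small $h>0$, every finite nonempty $\Theta\subset h\mathbb Z$ satisfies one of the following.*

*(a) The intervals $[a-4h,a+4h]$, $a\in\Theta$, have an $h$-test.*

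*(b) Some random list $L$ of size at most $k$ has $\mathbb E\,\mathrm{dist}(a,L)^2\le(\sqrt{V_k}+\epsilon')^2$ for all $a\in\Theta$.*

*For fixed $h$ and bounded $|\Theta|$, the test or the law of $L$ can be found in constant time, and the test takes boundedly many values.*

*Proof.* **A finite-dimensional game.** Let $\lfloor\cdot\rfloor_h$ round down to $h\mathbb Z$. For $|s|\le4h$ and $\xi\sim\mathcal D\in\mathfrak D$, take $1-\eta$ times the law of $\lfloor s+\xi\rfloor_h$, restricted to $[-1/h,1/h]$. Let $\mathcal Q_h$ be the closed convex hull of these measures. It is a compact convex set of finite dimension. The minimax theorem gives
$$\mathrm{val}(\Theta):=\min_{Q_a\in\mathcal Q_h}\sum_{y\in h\mathbb Z}\max_{a\in\Theta}Q_a(y-a)=\max_\psi\sum_{a\in\Theta}\min_{Q\in\mathcal Q_h}\sum_{y\in h\mathbb Z}\psi_a(y)Q(y-a),$$
where $\psi_a\ge0$ is supported within $1/h$ of $a$ and $\sum_a\psi_a\le1$. If $\mathrm{val}(\Theta)\ge1+h$, the optimal functions $\psi_a(\lfloor\cdot\rfloor_h)$ prove (a).

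**Sets of small value are nearly confusable.** We claim that, for small $h$, every $\Theta$ with $\mathrm{val}(\Theta)<1+h$ lies in the $\epsilon'$-neighborhood of a confusable set. Suppose instead that there are counterexamples $\Theta_j$ with $h_j\to0$. For each there is a measure $P_j$ of mass below $1+h_j$ such that every $a\in\Theta_j$ has some $Q\in\mathcal Q_{h_j}$ with $P_j\ge a+Q$.

For large $j$, every $Q\in\mathcal Q_{h_j}$ gives mass at least $(1+\gamma)/(k+1)$ to $[-\tau-1,\tau+1]$. So $\Theta_j$ has no $k+1$ points pairwise more than $2\tau+2$ apart, and it is covered by $k$ intervals of that length. Pass to a subsequence and merge the intervals that stay at bounded distance. We obtain
$$\Theta_j=\bigcup_{i\le r}(s_{ij}+\Theta_{ij}),$$
where the sets $\Theta_{ij}$ are nonempty and uniformly bounded, and $|s_{ij}-s_{i'j}|\to\infty$ for $i\ne i'$. Along a further subsequence, $\Theta_{ij}$ converges in Hausdorff distance to a set $\Theta^i$, and $P_j$ shifted by $-s_{ij}$ converges vaguely to a measure $P^i$. Because the shifts diverge from one another, the masses of the $P^i$ sum to at most $1$.

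By tightness, the generators of $\mathcal Q_h$ are uniformly within $o(1)$ of $(1-\eta)\mathfrak D$ in bounded-Lipschitz norm as $h\to0$. Since $\mathfrak D$ is convex, the same holds for all of $\mathcal Q_h$. By compactness, any sequence $Q_j\in\mathcal Q_{h_j}$ has a subsequence converging to $(1-\eta)\mathcal D$ for some $\mathcal D\in\mathfrak D$. Passing to the limit in the domination, every $\theta\in\Theta^i$ satisfies $P^i\ge(1-\eta)(\theta+\mathcal D)$ for some $\mathcal D\in\mathfrak D$.

Thus $\bigcup_i(s_{ij}+\Theta^i)$ is confusable, with witness $\sum_i(s_{ij}+P^i)$. Its Hausdorff distance from $\Theta_j$ tends to $0$. This contradiction proves the claim.

**The random list.** Suppose $\mathrm{val}(\Theta)<1+h$, and let $\mu$ be a distribution on $\Theta$. Move each atom by at most $\epsilon'$ into the confusable set. By (2) and Minkowski's inequality, some list has $\mathbb E_\mu\mathrm{dist}(a,L)^2\le(\sqrt{V_k}+\epsilon')^2$. Its entries may be taken in the convex hull of $\Theta$. The loss vectors of such lists form a compact subset of $\mathbb R^\Theta$, so the minimax theorem gives (b).

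**Computation.** By Carathéodory's theorem, a mixture of $|\Theta|+1$ lists suffices. Finding it is a semialgebraic problem of bounded size. The game defining $\mathrm{val}$ is invariant under grid translations and splits across gaps longer than $2/h$. For bounded $|\Theta|$ only finitely many games arise, and their solutions are stored in the algorithm. ∎

**Remark 5.5.** For Gaussian noise and $k=1$, compactness is unnecessary. If two points of $\Theta$ are more than $2b_1+C'h$ apart, for a suitable $C'=C'(\eta,\sigma)$, thresholding at their midpoint is an $h$-test. Otherwise a single point is within $b_1+C'h/2$ of all of $\Theta$. So $h$ can be proportional to $\epsilon'$, and the choices in Section 5.4 give $m=\mathrm{poly}(1/\epsilon)$.

### 5.3 Peaks from Fekete Points

Fix $h\in(0,1]$, an integer $\ell\ge20$, a positive multiple $\beta$ of $4$, and a continuous weight $\omega:I\to(0,1]$. Put
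$$J=161k(k+1),\qquad M=\ell^{8J},\qquad m=\beta M,\qquad|x|_h=\sqrt{x^2+h^2}.$$
A **peak on $U$** is a positive multiple $q$ of a product of at most $m/2$ factors $|z-a|_h^2$ with $a\in I$, such that
$$\omega(z)^\beta q(z)\le2^{-\beta}\max_I\omega^\beta q\qquad\text{for }z\in I\setminus U.$$

Let $a_1,\dots,a_M\in I$, not necessarily distinct, maximize $\prod_i\omega(a_i)\prod_{i<j}|a_i-a_j|_h$. Replacing $a_i$ by $z$ shows that
$$\omega(z)\prod_{l\ne i}|z-a_l|_h\le\omega(a_i)\prod_{l\ne i}|a_i-a_l|_h\qquad\text{for all }i\text{ and }z\in I.\tag{6}$$

**Lemma 5.6** (Every pair gives a peak). *Let $i\ne j$.*

*(a) There is a peak on $\{z:|z-a_i|\le2|a_i-a_j|_h\}$.*

*(b) Let $z_0\in I$, $r=|a_i-z_0|$ and $r'=|a_j-z_0|$. If $2^9h\le r\le r'$, there is a peak on $\{z:2^{-9}r\le|z-z_0|\le2^9r'\}$.*

*Proof.* Put $f(z)=\omega(z)\prod_{l\ne i,j}|z-a_l|_h$. Applying (6) to $j$ and to $i$ gives
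$$f(z)\le f(a_j)\frac{|a_i-a_j|_h}{|z-a_i|_h},\qquad f(z)\le f(a_i)\frac{|a_i-a_j|_h}{|z-a_j|_h}.\tag{7}$$
By the first inequality, $q=\prod_{l\ne i,j}|z-a_l|_h^\beta$ proves (a).

For (b), multiply $q$ by $|z-z_0|_h^{\beta/2}$. With $F(z)=f(z)|z-z_0|_h^{1/2}$, it suffices to show $F\le\frac12\max_IF$ outside the stated set. Write $x=|z-z_0|$ and note that $|a_i-a_j|_h\le3r'$.

If $x\ge2^9r'$, then $|z-a_i|\ge x/2$ and $|x|_h\le2x$. The first inequality of (7) gives
$$F(z)/F(a_j)\le(6r'/x)\sqrt{2x/r'}\le6/16.$$
If $x\le2^{-9}r$, then $|z-a_j|\ge r'/2$ and $|x|_h\le2^{-8}r$. The second inequality gives $F(z)/F(a_i)\le6/16$. ∎

Call the configuration **spread** if some $J$ of its points are pairwise at least $\ell h$ apart.

**Lemma 5.7** (Spread configurations). *If the configuration is spread, there are peaks on $k+1$ sets at mutual distance at least $2\ell h$.*

*Proof.* Keep only the $J$ separated points. Let $\rho_i\ge\ell h$ be the distance from $a_i$ to its nearest neighbor among them. By Lemma 5.6(a), there is a peak on $[a_i-3\rho_i,a_i+3\rho_i]$. If $k+1$ of the larger intervals $[a_i-4\rho_i,a_i+4\rho_i]$ are pairwise disjoint, we are done.

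Otherwise, by Fact 4.4, some $z_0$ lies in at least $J/k=161(k+1)$ of the larger intervals. Projecting $z_0$ onto $I$ preserves this. Let $r_1\le r_2\le\cdots$ be the distances from $z_0$ to their centers. Separation gives $r_3\ge\ell h$.

Moreover, $r_{j+8}\ge2r_j$ for $j\ge3$. If not, five centers on one side of $z_0$ would have distances in $[r_j,2r_j)$. Two of them would be less than $r_j/4$ apart, contradicting $4\rho_i\ge|a_i-z_0|\ge r_j$.

Hence $r_{160}\ge2^{19}\ell h$ and $r_{160(v+1)}\ge2^{19}r_{160v+1}$. Apply Lemma 5.6(b) to the pairs at distances $(r_{160v},r_{160v+1})$ for $v=1,\dots,k+1$. The $v$-th set is at distance at least $(2^{10}-2^9)r_{160v+1}\ge2\ell h$ from all later ones. ∎

Call $a_i$ **doubled** if $|a_i-a_j|\le h$ for some $j\ne i$. By Lemma 5.6(a), there is then a peak on $[a_i-3h,a_i+3h]$.

**Lemma 5.8** (Clustered configurations). *If the configuration is not spread, every $z\in I$ is within $20h/\omega(z)$ of a doubled point.*

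*Proof.* Rescale so that $h=1$, and put $\phi(x)=\frac12\log(1+x^2)$.

**Step 1: a concavity estimate.** For $s\ge0$ and $x\ge20$, let $\Gamma(s,x)=\phi(x)+\phi'(x)(s-x)-\phi(s)$. We claim that
$$\Gamma\ge0,\qquad\text{and}\qquad\Gamma(s,s+r)\ge\frac{2\log(1+2r)}{\ell^3}\quad\text{for }0\le s\le\ell,\ r\ge20.\tag{8}$$
Since $0\le x\phi'(x)\le1$, we have $\Gamma\ge\phi(x)-\phi(s)-1$. This is at least $1$ when $s\le2$. When $s\ge2$, the bound $-\phi''(t)\ge1/(3t^2)$ on $[2,\infty)$ gives $\Gamma\ge(x-s)^2/(6\max(x,s)^2)$. So $\Gamma\ge0$.

For $r\le\ell^4$, these two bounds give $\Gamma(s,s+r)\ge400/(6(20+\ell)^2)\ge16/\ell^2$, while $\log(1+2r)\le8\ell$. For $r>\ell^4$, we have
$$\Gamma(s,s+r)\ge\log r-\log(\ell+1)-1\ge\tfrac12\log r\ge\tfrac14\log(1+2r).$$
This proves (8).

**Step 2: the nearest cluster is small.** Suppose every doubled point is farther than $20/\omega(z)$ from $z$. Declare some nonempty set of doubled points *active*, and let $n_{\rm off}$ count all the other points. Points are counted with multiplicity.

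Let $a_-$ be an active point nearest to $z$, at distance $r>20/\omega(z)$. By symmetry assume $a_-<z$. We claim that the number $n'$ of active points in $[a_--\ell,a_-]$ satisfies
$$n'\le\ell^3(n_{\rm off}+2).\tag{9}$$

If there is an active point to the right of $z$, let $a_+$ be the nearest one, and let $Y\in\{a_-,a_+\}$ be random with mean $z$. Otherwise let $Y=a_-$. In both cases $\Pr(Y=a_-)\ge1/2$ and $\mathbb E|Y-z|\le2r$. With $H=\log(1+2r)$, Jensen's inequality gives $\mathbb E\log(1+|Y-z|)\le H$.

Put $\Delta_l=\phi(z-a_l)-\mathbb E\phi(Y-a_l)$. Take logarithms in (6) at $a_i=Y$ and average. Using $\phi(0)=0$, $\omega\le1$ and $1/\omega(z)\le r$, we get
$$\sum_l\Delta_l\le\mathbb E\phi(z-Y)+\log\frac1{\omega(z)}\le2H.$$

For an inactive point, the inequality $\phi(x+x')\le\phi(x)+\log(1+|x'|)$ gives $\Delta_l\ge-H$.

For an active point, $\Delta_l\ge\mathbb E\,\Gamma(|Y-a_l|,|z-a_l|)$. Indeed, if $a_+$ exists, then $a_l\notin(a_-,a_+)$, so $\mathbb E|Y-a_l|=|z-a_l|$ and equality holds. If $a_+$ does not exist, the linear term in $\Gamma$ is nonpositive. By (8), every active point has $\Delta_l\ge0$, and those in $[a_--\ell,a_-]$ have $\Delta_l\ge H/\ell^3$.

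Summing gives $n'/\ell^3-n_{\rm off}\le2$, which is (9).

**Step 3: peeling off clusters.** Begin with all doubled points active. The other points are pairwise more than $1$ apart. Since the configuration is not spread, there are at most $\ell J$ of them.

Repeatedly deactivate the $n'$ points of Step 2. Each repetition multiplies $n_{\rm off}+2$ by at most $1+\ell^3$. Successive nearest points on the same side of $z$ are more than $\ell$ apart, so no active point remains after fewer than $2J$ repetitions. Therefore
$$M\le(\ell J+2)(1+\ell^3)^{2J}\le\ell^J\,4^J\,\ell^{6J}<\ell^{8J},$$
a contradiction. ∎

### 5.4 Proof of Theorem 5.2

**Parameters.** Choose $\epsilon'>0$ with $(1+\epsilon')(\sqrt{V_k}+\epsilon')^2\le V_k+\epsilon/2$. Choose $h\le\gamma$ small enough for Lemma 5.4 and such that $(1+1/\epsilon')(21h)^2\le\epsilon/4$. Let $\ell=\max\{20,\lceil\tau/h\rceil\}$, which determines $M$. Take a multiple $\beta$ of $4$ so large that $m=\beta M$ satisfies
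$$2^\beta\ge2(m+1)/h.\tag{10}$$
Set $\omega=K^{-1/(2\beta)}$.

It suffices to find a cut, or a random list with
$$\big(\mathbb E\,\mathrm{dist}(z,L)^2\big)^{1/2}\le\sqrt{V_k}+\epsilon'+21h/\omega(z)\qquad\text{for all }z\in I.\tag{11}$$
Indeed, the square of the right side is at most $V_k+\frac\epsilon2+\frac\epsilon4K^{1/\beta}$. By (10), $K^{1/\beta}\le2\max\{1,2^{-\beta}K\}\le2+K/(m+1)$, so (5) follows. Projecting the entries of $L$ onto $I$ only decreases the distances.

**The procedure.**

1. If $\omega\le h/R$ throughout $I$, return $\{0\}$, which satisfies (11).
2. Otherwise compute $a_1,\dots,a_M$. This amounts to maximizing a rational function of bounded degree in $M$ variables.
3. If the configuration is spread, Lemma 5.7 gives peaks on $k+1$ sets at mutual distance at least $2\tau$. These sets have an $h$-test.
4. If it is not spread, let $\Theta$ consist of the doubled points rounded down to $h\mathbb Z$. There is a peak on $[a-4h,a+4h]$ for each $a\in\Theta$. By Lemma 5.8, $\mathrm{dist}(z,\Theta)\le21h/\omega(z)$ on $I$. Apply Lemma 5.4. In case (b) its list satisfies (11), by Minkowski's inequality. In case (a) these intervals have an $h$-test.

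It remains to build a cut from peaks $q_i$ on at most $M$ sets $U_i$ that have an $h$-test $(\psi_i,p_i)$.

**The cut.** Normalize the peaks so that $q_i^\top Sq_i=1$. By (4) and the definition of a peak,
$$q_i^2\le K\ \text{ on }I,\qquad q_i^2\le4^{-\beta}K\ \text{ on }I\setminus U_i.\tag{12}$$
Put $\kappa=h/(4(M+1)^2)$ and $c=\kappa h/(4(m+1))$, and define
$$G(y)=\kappa\Big[\sum_i(\psi_i(y)-p_i)\,q_iq_i^\top+\frac h{2(m+1)}S^{-1}\Big].$$
This family takes boundedly many values.

*Verifying (C1).* The vectors $S^{1/2}q_i$ have unit length. So $\tilde G(y)$ has nuclear norm at most $\kappa(M+1)\le1/2$, and trace at most $\kappa(1-(1+h)+h/2)=-\kappa h/2$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\log\det(\mathrm{Id}-\tilde G(y))\ge\kappa h/2-\kappa^2(M+1)^2=\kappa h/4\ge c.$$

*Verifying (C2).* Step 1 did not return, so some $z\in I$ has $K(z)\le(R/h)^{2\beta}$. By (12), $\min_Iq_i\le(R/h)^\beta$. Each factor $|z-a|_h$ lies in $[h,3R]$ on $I$, so $\max_Iq_i\le(3R/h)^{2m}$. All norms on polynomials of degree at most $m$ in $z/R$ are equivalent, so the coefficient vectors satisfy $\|q_i\|^2=O(R^{4m})$. Now use $G(y)\succeq-\kappa\sum_iq_iq_i^\top$.

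*Verifying (C3).* Since $\psi_i\ge0$, the left side of (C3) is at least
$$\kappa\Big[\sum_i\big((1-\eta)\mathbb E\psi_i(z+\xi)-p_i\big)q_i(z)^2+\frac{hK(z)}{2(m+1)}\Big].$$
A term with $z\in U_i$ is nonnegative, by the definition of a test. Every other term is at least $-4^{-\beta}K(z)$, by (12). Finally, (10) gives $M4^{-\beta}\le h/(4(m+1))$. The total is therefore at least $cK(z)$. ∎

## 6 Online Regression

### 6.1 Algorithm Specification

Take $m,c,C$ from Theorem 5.2. Let $\mathcal H=\bigoplus_{j=0}^m(\mathbb R^d)^{\otimes j}$, let $e_0$ be the unit vector of the summand $j=0$, and let $D=\dim\mathcal H-1\le md^m$.

Let $X_t:\mathbb R^{m+1}\to\mathcal H$ send the $j$-th basis vector to $x_t^{\otimes j}$. This map is injective. The vector $v=((w^*/R)^{\otimes j})_{j\le m}$ satisfies $X_t^\top v=u(\theta_t)$.

Put $B=2mCR^{4m}/c$ and
$$\Lambda=\min\{1+m+D\log B,\ 1+mB\}=O(\min\{d^m\log R,\ R^{4m}\}).$$
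Let $b=1$ if the first term attains the minimum, and $b=B$ otherwise. For a horizon $T\ge\Lambda$, set
$$\lambda=\frac\Lambda{2(m+1)T},\qquad\nu=\frac c{2\log(1/\delta)},\qquad N=\frac{6\Lambda}{\nu c}=O(\Lambda\log(1/\delta)).$$

**Algorithm PeakCutter.** Start with $A_1=e_0e_0^\top+b(\mathrm{Id}-e_0e_0^\top)$. In round $t$:

1. Apply Theorem 5.2 to $S_t=X_t^\top A_t^{-1}X_t$.
2. If it returns a law on lists, predict a draw from that law and set $H_t=\lambda S_t^{-1}$. This is a *list round*.
3. If it returns a cut $G$, predict $\{0\}$, observe $y_t$ and set $H_t=\nu G(y_t)$. This is a *cut round*.
4. Set $A'=A_t-X_tH_tX_t^\top$, $\ s=e_0^\top A'^{-1}e_0$, and $A_{t+1}=A'+(1-1/s)e_0e_0^\top$.

The matrix $A_t$ equals $b\cdot\mathrm{Id}$ on the orthogonal complement of $e_0$ and the tensors $x_r^{\otimes j}$ seen so far. These vectors span a space of dimension at most $mT+1$, and their inner products are $0$ or $\langle x_r,x_{r'}\rangle^j$. Maintaining an orthonormal basis of this space and updating $A_t^{-1}$ by the Woodbury formula takes $O(T^3)$ operations and $O(T^2)$ inner products in total.

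### 6.2 Analysis

Let $K_t$ be the function (4) for $S_t$, and let $W_t=v^\top A_tv$. In a cut round write $g_t=u(\theta_t)^\top G(y_t)u(\theta_t)$. Let $N_t$ count the cut rounds up to time $t$, and let $Z_t$ be the sum of $-g_r$ over those rounds.

**Lemma 6.1** (Potential bound). *For every input sequence, $A_t\succ0$, $(S_t)_{00}=1$ and $K_t(\theta_t)\le W_t$. Moreover, for $0\le t\le T$,*
$$W_{t+1}+\frac{\nu c}2N_t+\lambda\sum_{\text{list rounds }r\le t}K_r(\theta_r)\le2\Lambda+\nu Z_t.\tag{13}$$

*Proof.* The statement is deterministic. If $d=\infty$, we may therefore work in the span of $w^*,x_1,\dots,x_T$, with $b=B$.

**Invariants.** Let $\tilde H_t=S_t^{1/2}H_tS_t^{1/2}$, which has norm at most $1/2$. It has the same nonzero eigenvalues as $A_t^{-1/2}X_tH_tX_t^\top A_t^{-1/2}$. Hence $A'\succ0$ and $\det A'=\det A_t\cdot\det(\mathrm{Id}-\tilde H_t)$.

The matrix $A'^{-1/2}A_{t+1}A'^{-1/2}$ has one eigenvalue $s$ and all others $1$. So $A_{t+1}\succ0$ and $\det A_{t+1}=s\det A'$. The Sherman–Morrison formula gives $e_0^\top A_{t+1}^{-1}e_0=1$, that is, $(S_{t+1})_{00}=1$.

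By Cauchy–Schwarz, $q(\theta_t)^2=\langle X_tq,v\rangle^2\le(q^\top S_tq)W_t$ for every $q$. Thus $K_t(\theta_t)\le W_t$.

**One step.** Let $\Psi_t=W_t-\log\det A_t$. Since $\langle v,e_0\rangle=1$ and $1-1/s\le\log s$,
$$\Psi_{t+1}-\Psi_t\le-u(\theta_t)^\top H_tu(\theta_t)-\log\det(\mathrm{Id}-\tilde H_t).$$
In a list round, $\tilde H_t=\lambda\,\mathrm{Id}$, so the right side is at most $-\lambda K_t(\theta_t)+\Lambda/T$. In a cut round it is at most $-\nu g_t-\nu c$, by (C1) and the concavity of $\log\det$. Summing gives
$$W_{t+1}+\nu cN_t+\lambda\sum_{\text{list rounds }r\le t}K_r(\theta_r)\le\Lambda+\nu Z_t+W_1+\log\frac{\det A_{t+1}}{\det A_1}.\tag{14}$$

**The determinant.** Let $A_t^\circ$ be the compression of $A_t$ to $e_0^\perp$. Because $e_0^\top A_t^{-1}e_0=1$, Cramer's rule gives $\det A_t=\det A_t^\circ$. A list round does not increase $\operatorname{tr}A_t^\circ$. By (C2), a cut round increases it by at most $\nu mCR^{4m}=B\nu c/2$. With $x=\nu cN_t/2$, the AM–GM inequality gives
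$$\log\frac{\det A_{t+1}}{\det A_1}\le D\log\Big(1+\frac{Bx}{bD}\Big).$$
This is at most $x$ when $b=B$, and at most $D\log B+x$ when $b=1$. Also $W_1\le1+mb$. In both cases the last two terms of (14) sum to at most $\Lambda+x$, which proves (13). ∎

We state the probabilistic step so that it also applies offline.

**Lemma 6.2** (Few cuts). *Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ determines all earlier rounds and the type of round $t$. Suppose every cut round with $W_t\le3\Lambda$ satisfies*
$$\mathbb E[g_t\mid\mathcal F_t]\ge\frac c2\,\mathbb E[K_t(\theta_t)\mid\mathcal F_t].\tag{15}$$
*Then, with probability at least $1-\delta$,*
$$\max_tW_t\le3\Lambda,\qquad N_T\le N,\qquad\sum_{\text{list rounds}}K_t(\theta_t)\le6(m+1)T.$$

*Proof.* By (13), it suffices to show that $\nu Z_t\le\Lambda$ for all $t$. Let $t^*$ be the first time this fails. For $t\le t^*$, Lemma 6.1 gives $K_t(\theta_t)\le W_t\le3\Lambda$.

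Put $\alpha=c/(2\Lambda)$. In a cut round $t\le t^*$ we have $|\alpha g_t|\le\alpha K_t(\theta_t)/2\le1$, so
$$e^{-\alpha g_t}\le1-\alpha g_t+\alpha^2g_t^2\le1-\alpha g_t+\tfrac{3c}8\,\alpha K_t(\theta_t).$$
By (15), $\exp(\alpha Z_{t\wedge t^*})$ is a supermartingale starting at $1$. Markov's inequality gives $\Pr(t^*\le T)\le e^{-\alpha\Lambda/\nu}=\delta$. ∎

## 7 Putting Everything Together

Fix $\mathfrak D$, $\eta\in[0,1)$, $k\ge\lfloor1/(1-\eta)\rfloor$ and $\epsilon\in(0,1]$. Recall that $\Lambda=O(\min\{d^m\log R,R^{4m}\})$, where $m$ depends only on these four parameters.

**Theorem 7.1** (Main; formal version of Theorem 1.1). *In the online model, there is an algorithm using $O(T^3)$ operations and $O(T^2)$ inner products such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}_k(T)\le(V_k+\epsilon)T+O(R^2\Lambda\log(1/\delta)).$$

*Proof.* If $T<\Lambda$, always predict $\{0\}$. Otherwise run PeakCutter, and let $\mathcal F_t$ consist of the past together with $x_t$. Condition (C3) implies (15), so Lemma 6.2 applies.

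On its event, the cut rounds cost at most $R^2N$. By (5), the conditional expected losses of the list rounds sum to at most $(V_k+7\epsilon)T$. Each loss lies in $[0,4R^2]$. By Fact 4.5, with total probability at least $1-2\delta$,
$$\mathrm{Reg}_k(T)\le(1+\epsilon)(V_k+7\epsilon)T+R^2N+\frac{4R^2}\epsilon\log\frac1\delta.$$
Since $V_k\le\tau^2$, rescaling $\epsilon$ and $\delta$ by constants finishes the proof. ∎

Offline, a corrupted response can reveal the coins of other points, so we cannot simply process the sample in order. We resample it instead, and take a union bound over the states that the algorithm can reach.

**Theorem 7.2** (Formal version of Theorem 1.3). *In the offline model, there is a polynomial-time algorithm such that, with probability at least $1-\delta$,*
$$\sum_{j\le n}\mathrm{dist}(\theta_j,L_j)^2\le(V_k+\epsilon)n+O(R^2\Lambda^3\log^2(n/\delta)).$$
*For $k=1$ it can output $\hat w$ with $\|\hat w\|\le R$ such that $\sum_j\langle\hat w-w^*,x_j\rangle^2$ obeys the same bound.*

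*Proof.* Put
$$T=2\lceil N\rceil,\qquad n_0=\Big\lceil\frac{18\Lambda^2}{c^2}\Big(T\log(Cn)+\log\frac1\delta\Big)\Big\rceil=O(\Lambda^3\log^2(n/\delta)).$$
If $n\le n_0$, output $\{0\}$ everywhere. Assume $n>n_0$, so that also $T\le n$.

**The run.** For a state $A$, let $U(A)$ be the set of indices $j$ for which Theorem 5.2 returns a cut at covariate $x_j$. Run PeakCutter for $T$ rounds. If $|U(A_t)|\ge n_0$, feed it $(x_j,y_j)$ for a uniform $j\in U(A_t)$. Otherwise use a uniform $j\notin U(A_t)$.

**The drift condition.** A step is determined by an index and one of at most $C$ values of the cut. So $A_1,\dots,A_T$ lie in a family of at most $(Cn)^T$ matrices that depends only on the covariates.

Fix $A$ in this family with $v^\top Av\le3\Lambda$ and $|U(A)|\ge n_0$. For $j\in U(A)$, let $K^j$ and $g^j_y$ be the corresponding functions evaluated at $\theta_j$. Define $Y_j=g^j_{\theta_j+\xi_j}$ if point $j$ is clean, and $Y_j=\min_yg^j_y$ otherwise. Whatever the adversary does, $g^j_{y_j}\ge Y_j$.

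The $Y_j$ are independent and satisfy $|Y_j|\le3\Lambda/2$, and (C3) gives $\mathbb EY_j\ge cK^j$. By Hoeffding's inequality and $K^j\ge1$,
$$\sum_{j\in U(A)}Y_j\ge\sum_{j\in U(A)}\Big(cK^j-\frac c2\Big)\ge\frac c2\sum_{j\in U(A)}K^j,$$
except with probability $\exp(-n_0c^2/(18\Lambda^2))$. By a union bound, this holds for all such $A$ with probability $1-\delta$.

Condition on such a sample. Then (15) holds over the random indices, and Lemma 6.2 applies. On its event there are at least $T/2$ list rounds.

**The output.** Independently for each $j$, choose a uniform list round $t$. If $j\in U(A_t)$, output $\{0\}$. Otherwise draw $L_j$ from the law that Theorem 5.2 returns for $A_t$ and $x_j$.

In a list round, let $\bar K_t$ be the average of $K^j$ over $j\notin U(A_t)$. It is the conditional mean of the value of $K_t$ at the sampled point. Apply the second part of Fact 4.5 to the list rounds with $W_t\le3\Lambda$. Together with Lemma 6.2, it gives
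$$\sum_{\text{list rounds}}\bar K_t\le12(m+1)T+6\Lambda\log(1/\delta)\le18(m+1)T.$$
By (5), the expected total loss given the run is at most $(V_k+37\epsilon)n+R^2n_0$. The first part of Fact 4.5 then bounds the realized loss. The total failure probability is at most $4\delta$, and we rescale $\epsilon$ and $\delta$.

For $k=1$, project the vector of predictions onto $\{(\langle w,x_j\rangle)_j:\|w\|\le R\}$. This set is convex and contains $(\theta_j)_j$, so the projection does not increase the loss. It is a norm-constrained least squares problem, and an additive error of $1$ in the loss is harmless. ∎

## 8 Lower Bounds

**Theorem 8.1** (Formal version of Proposition 1.2). *Let $d=1$ and $x_t=1$ for all $t$. The following hold in the online model, and in the offline model with $n=T$.*

*(a) If $k\ge\lfloor1/(1-\eta)\rfloor$, then for every $\epsilon>0$ and all sufficiently large $R$, every algorithm has $\mathbb E\,\mathrm{Reg}_k(T)\ge(V_k-\epsilon)T$ on some instance.*

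*(b) If $1\le k<\lfloor1/(1-\eta)\rfloor$, every algorithm has $\mathbb E\,\mathrm{Reg}_k(T)\ge\frac{2R^2T}{k^2(k+1)}$ on some instance.*

*Proof.* Let $\mu$ have finite confusable support in $[-R,R]$. Add mass to the witness $P$ until it is a probability measure. Draw $w^*\sim\mu$, and use a noise law $\mathcal D$ with $P\ge(1-\eta)(w^*+\mathcal D)$. If $\eta>0$, draw the corrupted responses from
$$\frac{P-(1-\eta)(w^*+\mathcal D)}{\eta}.$$
The responses are then i.i.d. with law $P$, whatever $w^*$ is. Every list is therefore independent of $w^*$, and its expected loss is at least $\min_L\mathbb E_\mu\mathrm{dist}(\theta,L)^2$.

For (a), choose $\mu$ within $\epsilon$ of the supremum in (2).

For (b), we have $(k+1)(1-\eta)\le1$. Any $k+1$ points are then confusable, with witness $(1-\eta)\sum_i(\theta_i+\mathcal D)$. Let $\mu$ be uniform on $k+1$ points of $[-R,R]$ spaced $2R/k$ apart. For any list of size at most $k$, two of these points share a nearest entry, so their squared distances sum to at least $2(R/k)^2$. ∎
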